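# Model Predictive Control for Optimal Consensus over Switching Networks: A Local Passivity Test and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—In model predictive control (MPC) for optimal consensus, constrained heterogeneous linear agents optimize their inputs together with a common equilibrium. This paper asks whether they still agree when the undirected communication graph is connected only jointly over time, so that each connected component optimizes its own equilibrium. The setting is that of Riccati terminal weights, target-independent terminal sets, and exact optimization. The answer is governed by one transfer matrix per agent. If these matrices are strictly passive, consensus is reached from every feasible state, provided that a deadline is imposed for entering the terminal sets. Conversely, if an agent's matrix is not passive, some jointly connected periodic network of its copies and single integrators has a periodic orbit without consensus. When the matrix is symmetric, as it is for single-input agents, copies alone suffice, and strict passivity is equivalent to an error bound that is independent of the network size and schedule. Integrator chains of every order are proved strictly passive for diagonal weights and unit control period. Exact examples show that three identical agents can fail to agree, and that one off-diagonal weight can make double integrators fail.

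## I. Introduction

Consensus is a basic task in the cooperative control of multi-agent systems. For averaging protocols on undirected graphs, it is enough that the links appearing infinitely often form a connected graph [1]. This tolerance matters for mobile agents, which often meet only in small groups.

In optimal consensus, the agreement point is a decision variable. It is negotiated together with the control inputs in [2], and this negotiation is placed in a receding horizon loop in [3]. Local artificial targets with a cooperation cost are used in [4], [5]. Recently, Bai, Liu, Wang and Duan [6] treated constrained heterogeneous agents with a hard consensus constraint on admissible equilibria, and proved recursive feasibility and asymptotic consensus. Unknown dynamics and event-triggered solver communication are considered in [7]. Both [6] and [7] assume a fixed connected graph.

Existing MPC schemes for switching graphs obtain agreement by other means. The schemes in [8] treat single and double integrators through the geometry of their optimal paths. In [9], the predicted terminal state is confined to the convex hull of the neighboring states. In [10], the references follow a separate consensus protocol that receives no feedback from the plants. These works allow directed graphs, but the agents do not choose the agreement point by minimizing their total control cost.

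A particular feature of [6] raises a new question. Its terminal set is invariant for all admissible targets at once, so an agent may change its target and its partners without losing feasibility. The same optimization problem can therefore be solved on a disconnected graph, where each component selects the equilibrium that is best for its members. *Do these repeated local agreements lead to a global one?* The optimal cost is no longer a Lyapunov function, since it can increase whenever the groups change.

This paper answers the question for the Riccati terminal design used in [6], with exact optimization at each prediction time. The contributions are the following.

1. A local strict passivity condition is derived, together with an equivalent linear matrix inequality (LMI). With a deadline for entering the terminal sets, it guarantees convergence to one common equilibrium under the connectivity condition of [1]. The deadline does not reduce the set of feasible initial states.
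2. Integrator chains of arbitrary order satisfy the condition for all diagonal weights when the control period is one.
3. The condition is necessary up to its boundary case. Every non-passive agent admits a periodic orbit without consensus in a network of its copies and single integrators. For reciprocal agents, which include all single-input agents, a round-robin tournament among copies suffices. For these agents, strict passivity is necessary and sufficient for a network-independent error bound.

**Notation:** $\mathrm i$ is the imaginary unit, $(\cdot)^*$ is the conjugate transpose, and $\operatorname{Re}$, $\operatorname{Im}$ act entrywise. We write $\|x\|_P^2=x^*Px$. The spectral radius is $\varrho(\cdot)$, the relative interior is $\operatorname{ri}$, the Minkowski sum is $\oplus$, and $\mathbb Z_N$ denotes the integers modulo $N$. The agent index is dropped when only one agent model is involved.

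## II. Preliminaries and Problem Formulation

### A. Problem Statement

Consider $N$ agents

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathcal X_i\subseteq\mathbb R^n,\quad u_i(t)\in\mathcal U_i\subseteq\mathbb R^{m_i}.\tag{1}$$

Here $(A_i,B_i)$ is stabilizable, $B_i$ has full column rank, $\mathcal X_i$ is closed and convex, and $\mathcal U_i$ is compact and convex. Put $D_i=(B_i^\top B_i)^{-1}B_i^\top(I-A_i)$. The admissible targets of agent $i$ form a compact convex set

$$\mathcal Z_i\subseteq\{z\in\mathcal X_i\mid z=A_iz+B_iD_iz,\ D_iz\in\mathcal U_i\}.$$

**Assumption 1.** $\bigcap_i\operatorname{ri}\mathcal Z_i\neq\emptyset$.

Let $\mathcal T$ be the prediction horizon and $t_k=t_0+k\Delta t$ the prediction times, where $1\le\Delta t\le\mathcal T$. At $t_k$, the agents communicate over an undirected graph $\mathcal G_k$. The sequence is *jointly connected* if the edges occurring infinitely often form a connected graph. It is *uniformly jointly connected* if, for some $\mathcal K$, the union of any $\mathcal K$ consecutive graphs is connected.

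### B. MPC Formulation on a Switching Graph

As in [6], the cost of agent $i$ is

$$J_i=\sum_{l=0}^{\mathcal T-1}\Big(\|x_i(l|t_k)-z_i\|_{Q_i}^2+\|u_i(l|t_k)-D_iz_i\|_{R_i}^2\Big)+\|x_i(\mathcal T|t_k)-z_i\|_{P_i}^2,\tag{2}$$

with $Q_i,R_i>0$. The terminal ingredients are those of [6, Theorem 2 and Remark 7].

**Assumption 2.** $P_i$ is the stabilizing solution of the algebraic Riccati equation for $(A_i,B_i,Q_i,R_i)$. With $K_i=-(R_i+B_i^\top P_iB_i)^{-1}B_i^\top P_iA_i$ and $\bar A_i=A_i+B_iK_i$, the nonempty closed convex set $\mathcal X_{i\mathcal T}\subseteq\mathcal X_i$ satisfies

$$K_i\mathcal X_{i\mathcal T}\oplus(D_i-K_i)\mathcal Z_i\subseteq\mathcal U_i,\qquad \bar A_i\mathcal X_{i\mathcal T}\oplus(I-\bar A_i)\mathcal Z_i\subseteq\mathcal X_{i\mathcal T}.\tag{3}$$

**Problem 1.** At time $t_k$, minimize $\sum_iJ_i$ over the inputs and targets, subject to (1) along the prediction, $x_i(0|t_k)=x_i(t_k)$, and

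$$z_i\in\mathcal Z_i,\qquad z_i=z_j\ \text{ for every edge }(i,j)\text{ of }\mathcal G_k,\tag{4a}$$

$$x_i(l|t_k)\in\mathcal X_{i\mathcal T}\quad\text{for all }0\le l\le\mathcal T\text{ with }t_k+l\ge t_0+\mathcal T.\tag{4b}$$

The problem separates over the components of $\mathcal G_k$. The first $\Delta t$ optimal inputs are applied, and the optimal targets are denoted by $z_i^\star(t_k)$. Assumptions 1 and 2 hold throughout.

**Lemma 1.** *Let Problem 1 be feasible at $t_0$. For every graph sequence, it remains feasible, and all agents are in their terminal sets at some $t_{k_0}$ with $k_0\le\lceil\mathcal T/\Delta t\rceil$. From any such $t_{k_0}$ on, they stay there. For $k\ge k_0$ and each agent $i$ in a component $\mathcal C$ of $\mathcal G_k$,*

$$z_i^\star(t_k)=\arg\min\Big\{\sum_{j\in\mathcal C}\|x_j(t_k)-z\|_{P_j}^2\ \Big|\ z\in\bigcap_{j\in\mathcal C}\mathcal Z_j\Big\},\tag{5}$$

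$$x_i(t_k+l)=z_i^\star(t_k)+\bar A_i^{\,l}\big(x_i(t_k)-z_i^\star(t_k)\big),\qquad 0\le l\le\Delta t.\tag{6}$$

**Proof.** See Appendix I. ∎

**Remark 1.** In [6], the constraint (4b) is imposed only for $l=\mathcal T$. Here it also acts as a deadline, which prevents an agent from postponing its entry into the terminal set. The two formulations coincide at $t_0$. By the proof of Lemma 1, they generate the same closed loop if $\Delta t=\mathcal T$ or if the agents start in their terminal sets. All counterexamples below start there, so they also apply without the deadline.

## III. Closed-loop Analysis under a Local Passivity Condition

### A. The Local Condition

Put $F_i=\bar A_i^{\Delta t}$, so that $F_i^\top P_iF_i<P_i$. Let $E_i\in\mathbb R^{n\times d_i}$ have orthonormal columns spanning the directions of $\mathcal Z_i$. Since $(I-\bar A_i)z=B_i(D_i-K_i)z$ on $\mathcal Z_i$, one has $d_i\le m_i$.

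Agent $i$ enters the optimality condition of (5) through its marginal cost $E_i^\top P_i(z_i-x_i)$. Under (6), the transfer matrix from target displacements to this quantity is

$$\Psi_i(\zeta)=(\zeta-1)\,E_i^\top P_i(\zeta I-F_i)^{-1}E_i.\tag{7}$$

**Definition 1.** Agent $i$ is *strictly passive* if, for some $c>0$,

$$\Psi_i(\zeta)+\Psi_i(\zeta)^*\ge c\,|\zeta-1|^2I\qquad\text{for all }|\zeta|=1.\tag{8}$$

It is *passive* if (8) holds with $c=0$. It is *reciprocal* if $\Psi_i(\zeta)=\Psi_i(\zeta)^\top$ for all $\zeta$.

These terms refer to $\Psi_i$ rather than to the plant. The factor $|\zeta-1|^2$ accounts for $\Psi_i(1)=0$. Every single-input agent is reciprocal. If $d_i=0$, all three properties hold vacuously.

**Lemma 2.** *Agent $i$ is strictly passive if and only if there is a symmetric $S_i>0$ such that*

$$W_i:=S_i-F_i^\top S_iF_i>0,\qquad E_i^\top S_i(I-F_i)=E_i^\top P_i.\tag{9}$$

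*If agent $i$ is passive, then $E_i^\top P_i(I-F_i)^{-1}E_i$ is symmetric.*

**Proof.** See Appendix I. ∎

### B. Convergence Analysis

**Theorem 1.** *Suppose that every agent is strictly passive and that Problem 1 is feasible at $t_0$. Let $k_0$ be as in Lemma 1.*

*(1) For every graph sequence, every $z\in\bigcap_i\mathcal Z_i$, and all $k\ge k_0$,*

$$\sum_i\|x_i(t_{k+1})-z\|_{S_i}^2\le\sum_i\|x_i(t_k)-z\|_{S_i}^2-\sum_i\|x_i(t_k)-z_i^\star(t_k)\|_{W_i}^2.\tag{10}$$

*(2) If the graph sequence is jointly connected, all states and targets converge to one point of $\bigcap_i\mathcal Z_i$.*

*(3) If it is uniformly jointly connected, the convergence is exponential.*

**Proof.** See Appendix II. ∎

**Remark 2.** Each agent can check (9) without knowing the other agents, their number, or the schedule. The matrix $S_i$ is only a certificate and does not appear in the controller. Passivity is an established tool in coordination [11], where it is usually required of the physical agents. Here it is required of the map from the negotiated target to the marginal cost.

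### C. Agents That Satisfy the Condition

Consider the integrator-type agents of [6, Remark 9],

$$A=(I_r+\eta\,\mathcal N_r)\otimes I_d,\qquad B=\kappa\,\mathbf e_r\otimes I_d,\qquad\eta,\kappa>0,\tag{11}$$

where $\mathcal N_r$ is the upper shift matrix and $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^r$.

**Theorem 2.** *Let $\Delta t=1$, and let $Q$ and $R$ be diagonal and positive definite. Then the agent (11) is reciprocal and strictly passive for every order $r\ge1$.*

**Proof.** See Appendix III. ∎

The robot models, weights and control period in [6, Section V-B] meet these hypotheses for arbitrary masses. Section V-B below shows that diagonality cannot be omitted.

**Proposition 1.** *The following statements hold for every control period.*

*(1) If $PF$ is symmetric, the agent is strictly passive. This includes the cases $n=1$ and $A=I$. If $d=n$, symmetry of $PF$ is also necessary for passivity.*

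*(2) A reciprocal agent with $F^\top PF\le P/25$ is strictly passive. In particular, every reciprocal agent is strictly passive for all sufficiently large $\Delta t$.*

**Proof.** See Appendix VI. ∎

## IV. Necessity of the Passivity Condition

For odd $N\ge3$, label the agents by $\mathbb Z_N$ and define the *round-robin schedule* by

$$(i,j)\text{ is an edge of }\mathcal G_k\iff i\ne j\ \text{ and }\ i+j+2k\equiv0\pmod N.\tag{12}$$

At each time, one agent is alone and the others are paired. Every pair meets exactly once in any $N$ consecutive steps.

**Theorem 3.** *Consider networks of identical copies of a reciprocal agent, with initial states in the terminal set, and fix $z^\circ\in\operatorname{ri}\mathcal Z$.*

*(1) Let $N$ be odd, and let $\operatorname{Re}\Psi(e^{2\pi\mathrm ip/N})$ have a negative eigenvalue for some integer $p$. If the agent is not passive, this holds for all sufficiently large odd $N$. Then, under (12), the consensus equilibrium $z^\circ$ is Lyapunov unstable. Moreover, there is a periodic closed-loop trajectory on which the agents disagree at every prediction time. If $d=1$, its targets include both endpoints of $\mathcal Z$ at every prediction time.*

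*(2) The agent is strictly passive if and only if there is a constant $C$ such that*

$$\sum_{k\ge0}\sum_i\|x_i(t_k)-z_i^\star(t_k)\|^2\le C\sum_i\|x_i(t_0)-z^\circ\|^2\tag{13}$$

*for all network sizes, all graph sequences, and all such initial states.*

**Proof.** See Appendix IV. ∎

Without reciprocity, passivity is still necessary if the agent is to cooperate with single integrators.

**Theorem 4.** *Let an agent be non-passive, and fix $z^\circ\in\operatorname{ri}\mathcal Z$. There is a finite network satisfying Assumptions 1 and 2, made of copies of this agent and strictly passive single integrators $x(t+1)=x(t)+u(t)$, with the following property. Under a periodic jointly connected schedule, it has periodic trajectories arbitrarily close to the consensus equilibrium $z^\circ$ on which the agents disagree at every prediction time.*

**Proof.** See Appendix V. ∎

**Remark 3.** Classical converse passivity theorems [12], [13] destabilize a non-passive system by a freely chosen passive environment. In Theorem 3, the environment consists only of copies of the agent, and one explicit family of schedules works for every agent. The construction balances two counter-rotating waves, in analogy with the two-stream instability of plasma physics. Loss of stability with growing network size is also known for high-order linear protocols on fixed graphs [14]. The present effect is different, because the same agents reach consensus on every fixed connected graph by [6, Theorem 2].

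For identical agents, the order of the meetings matters. Let $\mathcal M_k$ be the matrix that averages over each component of $\mathcal G_k$.

**Proposition 2.** *Consider $N$ identical agents, passive or not, and fix $z^\circ\in\operatorname{ri}\mathcal Z$. Let the graphs be independent and identically distributed, with all off-diagonal entries of $\mathbb E\mathcal M_k$ equal and positive. Then there is a constant $C$ such that, from any initial states in the terminal set, the agents converge to a common equilibrium with probability at least $1-C\max_i\|x_i(t_0)-z^\circ\|$.*

**Proof.** See Appendix VI. ∎

This applies when the $N$ graphs in (12) are drawn uniformly at random.

## V. Examples

The data below are exact, so the examples can be checked by hand.

### A. Three Identical Agents

Let $\Delta t=1$ and

$$A=\frac1{24}\begin{bmatrix}-16&-17\\16&-17\end{bmatrix},\quad B=\frac1{24}\begin{bmatrix}1\\1\end{bmatrix},\quad Q=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad R=1.$$

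Then $P=18I$, $K=[0\ \ 1]$, and $F=\frac23\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}$. With $b=[3,7]^\top$, one has $Db=239$. Condition (3) holds for the segment $\mathcal Z=[-b,b]$, with $\mathcal X=\mathcal X_{\mathcal T}=\{\|x\|\le250\}$ and $\mathcal U=[-500,500]$.

Under (12) with $N=3$, start agents $0,1,2$ at

$$\xi_0=\tfrac1{13}[393,-11]^\top,\quad\xi_1=\tfrac1{13}[-129,395]^\top,\quad\xi_2=\tfrac1{13}[-303,-475]^\top.$$

On the line through $b$, the minimizer in (5) is $\frac{19}{13}b$ for the lone agent and $-\frac{16}{13}b$ for the pair. The targets are therefore $b$ and $-b$, and (6) gives $\xi_0\mapsto\xi_1\mapsto\xi_2\mapsto\xi_0$. The agent at $\xi_0$ is always the lone one. Thus the cycle persists for every horizon, although each pair meets every third step.

### B. Integrator Systems with a Cross Weight

Take (11) with $r=2$, $d=1$, $\eta=\kappa=0.1$, $\Delta t=1$, and $R=0.84$. The weight $Q$ below gives

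$$Q=\begin{bmatrix}1&0.8\\0.8&0.8\end{bmatrix},\qquad P=\begin{bmatrix}9&10\\10&16\end{bmatrix},\qquad K=-[1\ \ 1.7].$$

For $|\zeta|=1$, put $s=\zeta-1$ and $y=|s|^2$. Then

$$\Psi=\frac{s(9s+0.53)}{s^2+0.17s+0.01},\qquad\operatorname{Re}\Psi=\frac{y\,(8.015\,y-0.00255)}{|s^2+0.17s+0.01|^2}.$$

Let $\mathcal Z$ be any nondegenerate segment, with constraint sets satisfying (3). By Theorem 3 with $p=1$, consensus fails under (12) for every odd $N\ge353$. If the off-diagonal entries of $Q$ are deleted and the terminal ingredients are recomputed, Theorems 1 and 2 give consensus for every $N$ and every jointly connected schedule.

### C. Failure for Every Control Period

Let $A=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}$, $B=R=I$, and $Q=I/2$. Let $\mathcal Z$ be the unit disc, and let $\mathcal X$, $\mathcal X_{\mathcal T}$, $\mathcal U$ be the disc of radius 3. Then $P=I$, $F=(A/2)^{\Delta t}$, and (3) holds.

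Since $(3+4\mathrm i)^{\Delta t}\equiv3+4\mathrm i\pmod5$, the matrix $PF$ is never symmetric. By Proposition 1(1), Theorem 4 applies for every $\Delta t$. Thus slow switching, which always helps reciprocal agents, need not help other agents.

## VI. Conclusion

For optimal consensus MPC with Riccati terminal weights and a terminal deadline, strict passivity of one local transfer matrix guarantees consensus on jointly connected undirected graphs. Failure of passivity yields periodic disagreement in some network. Integrator chains of every order pass the test for diagonal weights and unit control period.

Two points are not settled here. The first is whether the deadline can be dropped for initial states outside the terminal sets. The second is convergence for agents that are passive but not strictly passive, for which only the failure of (13) in the reciprocal case has been shown.

## Appendix I: Proofs of Lemmas 1 and 2

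**Proof of Lemma 1.** Shift the previous optimal inputs and extend them by $u_i=K_i(x_i-z)+D_iz$, with any $z\in\bigcap_j\mathcal Z_j$. Set every target equal to $z$. By (3), this candidate is feasible for any graph. Constraint (4b) then gives the bound on $k_0$.

The Riccati equation gives, for all real or complex $e$ and $\mu$,

$$\|e\|_Q^2+\|\mu\|_R^2+\|Ae+B\mu\|_P^2=\|e\|_P^2+\|\mu-Ke\|_{R+B^\top PB}^2.\tag{14}$$

Sum (14) along a prediction with $e=x_i-z_i$ and $\mu=u_i-D_iz_i$. This yields $J_i\ge\|x_i(t_k)-z_i\|_{P_i}^2$, with equality exactly for the feedback $\mu=K_ie$. If $x_i(t_k)\in\mathcal X_{i\mathcal T}$, then (3) shows that this feedback is admissible and keeps the state in $\mathcal X_{i\mathcal T}$, for every $z_i\in\mathcal Z_i$. Minimizing over the targets gives (5) and (6). ∎

**Proof of Lemma 2.** Suppose that (9) holds. Expanding the squares gives

$$\|Fe+Ev\|_S^2-\|e+Ev\|_S^2=-\|e\|_W^2-2\operatorname{Re}(v^*E^\top Pe).\tag{15}$$

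For $|\zeta|=1$, take $e=-(\zeta-1)(\zeta I-F)^{-1}Ev$. Then $Fe+Ev=\zeta(e+Ev)$, so the left side vanishes. Hence $2\operatorname{Re}(v^*\Psi(\zeta)v)=\|e\|_W^2$, which implies (8).

For the converse, put $L=E^\top P(I-F)^{-1}$ and $\Gamma=LE$. For $\zeta=e^{\mathrm i\omega}$ and $y=|\zeta-1|^2=-(\zeta-1)^2/\zeta$,

$$\Psi(\zeta)=(\zeta-1)\Gamma-(\zeta-1)^2L(\zeta I-F)^{-1}E=\mathrm i\sin\omega\;\Gamma+y\,\Theta(\zeta),$$

where $\Theta(\zeta)=\frac12\Gamma+LF(\zeta I-F)^{-1}E$. Thus $\Psi+\Psi^*=\mathrm i\omega(\Gamma-\Gamma^\top)+O(\omega^2)$. Since $\omega$ can have either sign, passivity forces $\Gamma=\Gamma^\top$. Strict passivity then gives $\Theta+\Theta^*\ge cI$ on the whole unit circle, and averaging over the circle gives $\Gamma>0$.

We use the strict Kalman–Yakubovich–Popov lemma [15], which needs no controllability. For Schur stable $F$, it states the following. If the Hermitian extension of a real quadratic form $\sigma(\xi,w)$ is positive at $\xi=(\zeta I-F)^{-1}Ew$ for all $|\zeta|=1$ and $w\ne0$, then some real symmetric $X$ satisfies

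$$(F\xi+Ew)^\top X(F\xi+Ew)-\sigma(\xi,w)<\xi^\top X\xi\qquad\text{for all }(\xi,w)\ne0.\tag{16}$$

Apply it with $\sigma=w^\top\Gamma w+2w^\top LF\xi$. Setting $\xi=0$ gives $E^\top XE<\Gamma$. Therefore a symmetric $S$ is well defined by

$$x^\top Sx=\max_w\big\{(x+Ew)^\top X(x+Ew)-w^\top\Gamma w-2w^\top Lx\big\}.$$

The choice $w=0$ gives $S\ge X$, while (16) gives $F^\top SF<X$. Hence $W>0$, and $S>0$ because $F$ is Schur stable.

Finally, put $Y=L^\top\Gamma^{-1}L$, so that $YE=L^\top$. Then

$$x^\top(S-Y)x=\max_w\,(x+Ew)^\top(X-Y)(x+Ew).$$

This form is invariant under translations along the range of $E$, so $(S-Y)E=0$. Thus $E^\top S=L$, which is the equality in (9). ∎

## Appendix II: Proof of Theorem 1

Stack the states at $t_k$ into $\mathbf x_k$, and the errors $e_i(k)=x_i(t_k)-z_i^\star(t_k)$ into $e(k)$. Let $S$ and $W$ be block diagonal with blocks $S_i$ and $W_i$. Call $\bar{\mathbf x}$ *settled* for a graph if $\bar x_i\in\mathcal Z_i$ for all $i$ and $\bar{\mathbf x}$ is constant on each component. Equivalently, the targets (5) computed at $\bar{\mathbf x}$ equal $\bar{\mathbf x}$.

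(1) Let $\bar{\mathbf x}$ be settled for $\mathcal G_k$, with $k\ge k_0$. On each component $\mathcal C$, optimality in (5) gives

$$\sum_{i\in\mathcal C}(z_i^\star(t_k)-\bar x_i)^\top P_ie_i(k)\ge0.$$

Apply (15) with $e=e_i(k)$ and $E_iv=z_i^\star(t_k)-\bar x_i$, and sum over $i$. By (6),

$$\|\mathbf x_{k+1}-\bar{\mathbf x}\|_S^2\le\|\mathbf x_k-\bar{\mathbf x}\|_S^2-\|e(k)\|_W^2.\tag{17}$$

Taking $\bar{\mathbf x}=\mathbf1\otimes z$ proves (10). In particular, $\mathbf x_k$ is bounded and $e(k)\to0$.

(2) This step follows the argument for products of paracontractions in [16]. After discarding finitely many steps, every graph that occurs does so infinitely often. Let $\mathbf x_{k_j}\to\bar{\mathbf x}$, and suppose that $\bar{\mathbf x}$ is not settled for one of these graphs.

Let $k_j'\ge k_j$ be the first index whose graph does not have $\bar{\mathbf x}$ settled. By (17), $\|\mathbf x_{k_j'}-\bar{\mathbf x}\|_S\le\|\mathbf x_{k_j}-\bar{\mathbf x}\|_S\to0$. Along a subsequence, $\mathcal G_{k_j'}$ is one fixed graph. The minimizer in (5) is continuous in the states, and $e(k_j')\to0$. Hence $\bar{\mathbf x}$ is settled for that graph, which is a contradiction.

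Thus $\bar{\mathbf x}$ is settled for all remaining graphs, and (17) gives $\mathbf x_k\to\bar{\mathbf x}$. Joint connectivity makes all $\bar x_i$ equal. The targets and the intermediate states converge by $e(k)\to0$ and (6).

(3) Put

$$V_k=\min_{z\in\bigcap_i\mathcal Z_i}\|\mathbf x_k-\mathbf1\otimes z\|_S^2,\qquad\delta_k^2=\sum_{h=k}^{k+\mathcal K-1}\|e(h)\|_W^2.$$

One has $x_i(t_{h+1})-x_i(t_h)=(F_i-I)e_i(h)$, and $x_i(t_h)-x_j(t_h)=e_i(h)-e_j(h)$ on the edges of $\mathcal G_h$. The union graph is connected, so all states and targets at $t_k$ lie within $c_1\delta_k$ of $z_1^\star(t_k)$, with $c_1$ independent of $k$.

Closed convex sets with a common relative interior point are boundedly linearly regular [17]. In particular, on the compact set $\mathcal Z_1$,

$$\operatorname{dist}\Big(z,\bigcap_i\mathcal Z_i\Big)\le c_2\max_i\operatorname{dist}(z,\mathcal Z_i).$$

Consequently $V_k\le c_3\delta_k^2$ for some $c_3>1$, and (10) gives $V_{k+\mathcal K}\le(1-1/c_3)V_k$. Applying (10) at the minimizer defining $V_k$ also gives $\|\mathbf x_k-\bar{\mathbf x}\|_S\le2\sqrt{V_k}$. Together with $\|e(k)\|_W^2\le V_k$ and (6), this proves exponential convergence. ∎

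## Appendix III: Proof of Theorem 2

With diagonal weights the axes decouple. The matrix $\Psi$ is then diagonal, or a real compression of a diagonal matrix if $\mathcal Z$ has lower dimension. It suffices to treat one axis, with $E=\mathbf e_1$ and $Q=\operatorname{diag}(q_1,\dots,q_r)$. Let $\chi$ be the characteristic polynomial of $F$, and put $\tau=\chi'(1)/\chi(1)$.

*Step 1: A formula for $\operatorname{Re}\Psi$.* The vector $(I-F)\mathbf e_1$ is a multiple of $B$, and the output $\mathbf e_1^\top x$ has relative degree $r$. Hence

$$H(\zeta):=\mathbf e_1^\top(\zeta I-F)^{-1}(I-F)\mathbf e_1=\frac{\chi(1)}{\chi(\zeta)},\qquad\mathbf e_1^\top(\zeta I-F)^{-1}\mathbf e_1=\frac{1-H(\zeta)}{\zeta-1}.$$

From $P=Q+A^\top PF$ and $A\mathbf e_1=\mathbf e_1$, one obtains $\mathbf e_1^\top P=q_1\mathbf e_1^\top(I-F)^{-1}$. The resolvent identity now gives

$$\Psi(\zeta)=q_1\Big(\tau-\frac{1-H(\zeta)}{\zeta-1}\Big).$$

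Let $\zeta=e^{\mathrm i\omega}$ with $0<\omega\le\pi$, and let $y=|\zeta-1|^2=4\sin^2(\omega/2)$. Use (14) with $\mu=1$ and $e=(\zeta I-A)^{-1}B$. Since $Ae+B=\zeta e$ and $1-Ke=\chi(\zeta)/(\zeta-1)^r$,

$$(R+B^\top PB)|\chi(\zeta)|^2=Ry^r+\sum_{j=1}^rq_j\kappa^2\eta^{2(r-j)}y^{j-1}.$$

Thus $|H|^{-2}=\beta(y)$, where $\beta$ is a polynomial of degree $r$ with positive coefficients and $\beta(0)=1$.

Let $\phi(\omega)$ be the continuous argument of $\chi(e^{\mathrm i\omega})$ with $\phi(0)=0$. Since $\chi$ is Schur stable, $\phi$ increases to $\phi(\pi)=r\pi$, and $\phi'(0)=\tau$. With $\vartheta=\phi+\omega/2$,

$$\frac2{q_1}\operatorname{Re}\Psi(\zeta)=2\tau+1-\frac{\sin\vartheta}{\sqrt{\beta(y)}\,\sin(\omega/2)}.\tag{18}$$

*Step 2: A phase bound.* We show that

$$\tau\ge r,\qquad\vartheta(\omega)\le\frac{\pi^2}4(2\tau+1)\tan\frac\omega2\quad(0<\omega<\pi).\tag{19}$$

The tool is Bode's gain–phase relation, in the following form. Write $\log(\zeta^{-r}\chi(\zeta))=\sum_{j\ge1}a_j\zeta^{-j}$, where the $a_j$ are real and decay geometrically. Then

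$$\phi(\omega)-r\omega=-\sum_ja_j\sin j\omega,\qquad-\sum_jja_j\sin j\nu=\frac{d}{d\nu}\log|\chi(e^{\mathrm i\nu})|=\frac m2\cot\frac\nu2,$$

where $m=y\beta'(y)/\beta(y)$ is evaluated at $y=4\sin^2(\nu/2)$.

The quantity $m$ is the mean exponent of the positive monomials of $\beta$. Its derivative with respect to $\log y$ is the corresponding variance. Hence $m$ is nondecreasing in $\nu\in[0,\pi]$, vanishes at $0$, and is at most $r$.

Put $s=\tan(\nu/2)$ and $b=\tan(\omega/2)$. The identities

$$2\sum_{j\ge1}\frac{\sin j\nu\,\sin j\omega}j=\log\Big|\frac{s+b}{s-b}\Big|,\qquad\int_0^\pi\cot\frac\nu2\,\sin j\nu\,d\nu=\pi$$

give

$$\phi(\omega)-r\omega=\frac1\pi\int_0^\infty\log\Big|\frac{s+b}{s-b}\Big|\frac{m\,ds}{s(1+s^2)},\qquad\tau-r=\frac1\pi\int_0^\infty\frac{m\,ds}{s^2(1+s^2)}.\tag{20}$$

The second formula shows that $\tau\ge r$. Since $m\le r$, it also gives $\frac1\pi\int_0^\infty ms^{-2}ds\le\tau-r/2$.

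For every $a>0$,

$$\int_a^\infty\log\Big|\frac{s+b}{s-b}\Big|\frac{ds}s=\int_0^{b/a}\log\Big|\frac{1+u}{1-u}\Big|\frac{du}u\le\frac{\pi^2b}{2a}=\frac{\pi^2b}2\int_a^\infty\frac{ds}{s^2}.\tag{21}$$

Indeed, for $x=b/a\le1$ the middle integral equals $2\sum_{j\ge0}x^{2j+1}/(2j+1)^2\le\pi^2x/4$, and its value over $(0,\infty)$ is $\pi^2/2$.

Regard $m$ as a function of $s$, and integrate (21) against the nonnegative measure $dm(a)$. By Tonelli's theorem and (20),

$$\phi(\omega)-r\omega\le\frac{\pi^2b}2\Big(\tau-\frac r2\Big).$$

Since $\omega\le2b$, it follows that $\vartheta\le(2r+1)b+\frac{\pi^2}4(2\tau-r)b$. This proves (19), because $\pi^2/4>2$.

*Step 3: Conclusion.* We claim that the last term in (18) is at most $(2\tau+1)/\sqrt{\beta(y)}$. This is immediate if $(2\tau+1)\sin(\omega/2)\ge1$.

Otherwise $\sin(\omega/2)<1/3$, and (19) gives $\vartheta<\frac{\pi^2}4\cdot\frac3{\sqrt8}<\pi$. The function

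$$g=\frac{\sqrt\beta\,\sin\vartheta}{\sin(\omega/2)}=\frac{\operatorname{Im}\big(e^{\mathrm i\omega/2}\chi(e^{\mathrm i\omega})\big)}{\chi(1)\sin(\omega/2)}$$

is a polynomial of degree at most $r$ in $y$, with $g(0)=2\tau+1$. It vanishes at the $r$ points $0<y_1<\dots<y_r$ where $\vartheta=\pi,\dots,r\pi$. Thus $g=(2\tau+1)\prod_j(1-y/y_j)$. Since $\vartheta<\pi$ means $y<y_1$, one has $0<g\le2\tau+1$. The last term in (18) is $g/\beta$, and $\beta\ge1$, so the claim follows.

Therefore

$$\operatorname{Re}\Psi(\zeta)\ge\frac{q_1}2(2\tau+1)\big(1-\beta(y)^{-1/2}\big).$$

Since $\beta(y)\ge1+\beta'(0)y$ with $\beta'(0)>0$, and $y\le4$, this implies (8). ∎

## Appendix IV: Proof of Theorem 3

The following lemma describes the response of an agent to a small oscillating target.

**Lemma 3.** *Let $z^\circ\in\operatorname{ri}\mathcal Z$ and $|\zeta|>\varrho(F)$. For $v\in\mathbb C^d$, put*

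$$\hat z(v)=z^\circ+E\operatorname{Re}v,\qquad\hat x(v)=z^\circ+\operatorname{Re}\big[(I-F)(\zeta I-F)^{-1}Ev\big].$$

*Then*

$$\hat x(\zeta v)=\hat z(v)+F\big(\hat x(v)-\hat z(v)\big),\qquad E^\top P\big(\hat z(v)-\hat x(v)\big)=\operatorname{Re}[\Psi(\zeta)v].\tag{22}$$

*Moreover, there is $\epsilon_0>0$ such that $\hat z(v)\in\mathcal Z$ and $\hat x(v)\in\mathcal X_{\mathcal T}$ whenever $\|v\|\le\epsilon_0$.*

**Proof of Lemma 3.** Both identities follow from $\hat z(v)-\hat x(v)=\operatorname{Re}[(\zeta-1)(\zeta I-F)^{-1}Ev]$.

By (3), $F\mathcal X_{\mathcal T}\oplus(I-F)\mathcal Z\subseteq\mathcal X_{\mathcal T}$. Iterating with the constant target $z^\circ$ and using closedness gives $z^\circ\in\mathcal X_{\mathcal T}$. Iterating from $z^\circ$ then gives

$$z^\circ+\sum_{j\ge0}F^j(I-F)Ew_j\in\mathcal X_{\mathcal T}\quad\text{whenever }z^\circ+Ew_j\in\mathcal Z\text{ for all }j.\tag{23}$$

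By the Cayley–Hamilton theorem, $(\zeta I-F)^{-1}$ is a polynomial in $F$. Hence $\hat x(v)$ has the form (23) for all small $v$. ∎

**Proof of Theorem 3.** Assign to agent $i$ at time $t_k$ the position $a=i+k\in\mathbb Z_N$. Under (12), the components are the sets of positions $\{a,-a\}$. By reciprocity, $\operatorname{Re}\Psi=\frac12(\Psi+\Psi^*)$ is real symmetric. Its value at infinity is $E^\top PE>0$.

*Step 1: Exact modes.* Let $\omega=2\pi p/N$ with $p\not\equiv0$, and let $\zeta=\lambda e^{\mathrm i\omega}$ with $\lambda>\varrho(F)$. Suppose that $(\operatorname{Re}\Psi(\zeta))v=0$ for a real $v\ne0$. At time $t_k$, give the agent at position $a$ the state $\hat x(\lambda^ke^{\mathrm i\omega a}v)$ and the target $\hat z(\lambda^ke^{\mathrm i\omega a}v)$.

The target is even in $a$. By (22), the marginal cost is $-\lambda^k\sin(\omega a)(\operatorname{Im}\Psi(\zeta))v$, which is odd in $a$. It therefore sums to zero on each component, and the targets solve (5). Hence these states form a closed-loop trajectory as long as $\max(1,\lambda^k)\|v\|\le\epsilon_0$.

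Put $h=(\zeta I-F)^{-1}Ev\ne0$. Since $N$ is odd, $\sum_ae^{2\mathrm i\omega a}=0$, and so

$$\sum_i\|x_i(t_k)-z^\circ\|^2=\frac N2\lambda^{2k}\|(I-F)h\|^2,\qquad\sum_i\|x_i(t_k)-z_i^\star(t_k)\|^2=\frac N2\lambda^{2k}|\zeta-1|^2\|h\|^2.\tag{24}$$

*Step 2: Instability.* If the agent is not passive, $\operatorname{Re}\Psi$ has a negative eigenvalue on an open arc of the unit circle. This arc contains an $N$th root of unity for all large $N$.

Now let $N$ and $p$ be as in part (1). Since $\Psi(1)=0$, one has $p\not\equiv0$. The smallest eigenvalue of $\operatorname{Re}\Psi(\lambda e^{\mathrm i\omega})$ is negative at $\lambda=1$ and positive at infinity. It vanishes at some $\lambda>1$. By (24), arbitrarily small initial deviations grow to a fixed size.

*Step 3: A periodic orbit.* Write $\Psi(\zeta)=\sum_{j\ge0}\psi_j\zeta^{-j}$. The coefficients $\psi_0=E^\top PE$ and $\psi_j=-E^\top PF^{j-1}(I-F)E$, $j\ge1$, are symmetric and sum to zero. For $w=(w_a)_{a\in\mathbb Z_N}$ with $w_a\in\mathbb R^d$, define

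$$\xi_a=z^\circ+\sum_{j\ge1}F^{j-1}(I-F)Ew_{a-j},\qquad f_a=E^\top P(z^\circ+Ew_a-\xi_a)=\sum_{j\ge0}\psi_jw_{a-j}.$$

Then $\xi_{a+1}=F\xi_a+(I-F)(z^\circ+Ew_a)$.

Minimize $\mathcal J(w)=\sum_aw_a^\top f_a$ over the compact set of patterns with $w_a=w_{-a}$ and $z^\circ+Ew_a\in\mathcal Z$. At any such pattern,

$$\nabla_{w_a}\mathcal J=\sum_j\psi_j(w_{a-j}+w_{a+j})=f_a+f_{-a}.$$

Varying $w_a$ and $w_{-a}$ together shows that a minimizer satisfies $(f_a+f_{-a})^\top(w'-w_a)\ge0$ whenever $z^\circ+Ew'\in\mathcal Z$. This is the optimality condition of (5) for the component $\{a,-a\}$. Since $\xi_a\in\mathcal X_{\mathcal T}$ by (23), the states $x_i(t_k)=\xi_{i+k}$ form a periodic closed-loop trajectory.

Let $v$ be a real eigenvector of $\operatorname{Re}\Psi(e^{\mathrm i\omega})$ for a negative eigenvalue. For small $\epsilon>0$, the pattern $w_a=\epsilon\cos(\omega a)v$ is admissible and has

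$$\mathcal J=\frac N2\epsilon^2v^\top\operatorname{Re}\Psi(e^{\mathrm i\omega})v<0.$$

Constant patterns have $\mathcal J=0$, so the minimizer is not constant. Equal states would produce equal targets in (5). The states therefore disagree at every $t_k$.

Finally, $\mathcal J$ is homogeneous of degree two and is unchanged by adding a constant to $w$. If $d=1$ and the targets missed an endpoint of $\mathcal Z$, translating and stretching the pattern would reduce $\mathcal J$ further. This completes part (1).

*Step 4: The uniform bound.* If the agent is strictly passive, summing (10) gives (13) with $C=\lambda_{\max}(S)/\lambda_{\min}(W)$.

Conversely, assume (13), and consider any mode from Step 1. By scaling $v$, it can be followed for arbitrarily many steps. Hence (24) gives $|\zeta-1|^2\sum_{k\ge0}\lambda^{2k}\le C'$ for any $C'\ge C\|I-F\|^2$. Thus $|\zeta-1|^2\le C'(1-|\zeta|^2)$. Equivalently, $\zeta$ lies in the disc

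$$\mathcal D=\{|\zeta-\gamma|\le1-\gamma\},\qquad\gamma=\frac1{1+C'}.$$

Choose $C'$ so large that $1-2\gamma>\varrho(F)$.

Consider a ray of angle $2\pi p/N$, with $N$ odd and $p\not\equiv0$. Its part outside $\mathcal D$ is connected. There $\operatorname{Re}\Psi$ is nonsingular, and it is positive definite at infinity, so it is positive definite throughout. These rays are dense, which gives $\operatorname{Re}\Psi\ge0$ outside $\mathcal D$.

For real $v$, the function $v^\top(\operatorname{Re}\Psi)v$ is nonnegative and harmonic outside $\mathcal D$, including at infinity. Harnack's inequality gives, for $|\zeta|=1$ and $\zeta\ne1$,

$$v^\top\operatorname{Re}\Psi(\zeta)v\ge\frac{|\zeta-\gamma|^2-(1-\gamma)^2}{(|\zeta-\gamma|+1-\gamma)^2}\,\|Ev\|_P^2\ge\frac\gamma4|\zeta-1|^2\|Ev\|_P^2.$$

This is (8). ∎

## Appendix V: Proof of Theorem 4

By continuity, there are $\omega=2\pi p_0/M_0$ with $M_0$ odd, and $v\in\mathbb C^d$, such that $\Psi_0=\Psi(e^{\mathrm i\omega})$ satisfies

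$$\alpha:=-\operatorname{Re}(v^*\Psi_0v)/\|v\|^2>0.$$

We first find a real symmetric $Y$ with

$$(\Psi_0+\alpha I+\mathrm iY)v=0.\tag{25}$$

If $d=1$, take $Y=-\operatorname{Im}\Psi_0$. If $d\ge2$, choose $v$ so that, in addition, $V=[\operatorname{Re}v\ \ \operatorname{Im}v]$ has rank two. Put $g=\mathrm i(\Psi_0+\alpha I)v$ and $G=[\operatorname{Re}g\ \ \operatorname{Im}g]$. Since $\operatorname{Im}(v^*g)=0$, the matrix $V^\top G$ is symmetric. With $V^+=(V^\top V)^{-1}V^\top$, the matrix

$$Y=GV^++(GV^+)^\top-(V^+)^\top V^\top GV^+$$

is symmetric and satisfies $YV=G$, which is (25).

Let $M$ be a large odd multiple of $M_0$. Put $\theta=2\pi/M$, $p=p_0M/M_0$, and $f=2^{-\Delta t}$. Write

$$\frac{e^{\pm\mathrm i\theta}-1}{e^{\pm\mathrm i\theta}-f}=\varphi_1\pm\mathrm i\varphi_2,\qquad\varphi_1=\frac{(1+f)(1-\cos\theta)}{|e^{\mathrm i\theta}-f|^2},\quad\varphi_2=\frac{(1-f)\sin\theta}{|e^{\mathrm i\theta}-f|^2}.$$

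Since $\varphi_1/\varphi_2\to0$ as $M\to\infty$, the matrices $\Omega_\pm=\frac12(\alpha I/\varphi_1\pm Y/\varphi_2)$ are positive definite for large $M$.

Define two types of single integrators by

$$P_\pm=E\Omega_\pm E^\top+I-EE^\top,\qquad Q_\pm=P_\pm/2,\qquad R_\pm=P_\pm.$$

Their Riccati solutions are $P_\pm$, with gain $-I/2$. Take $\mathcal Z$ as their state, terminal, and target set, and a large ball as their input set. Then Assumptions 1 and 2 hold. These agents are strictly passive by Proposition 1, and $\Psi_\pm(\zeta)=\frac{\zeta-1}{\zeta-f}\Omega_\pm$. By (25),

$$\big(\Psi(e^{\mathrm ip\theta})+\Psi_+(e^{\mathrm i\theta})+\Psi_-(e^{-\mathrm i\theta})\big)v=0.\tag{26}$$

Take $M$ copies of the given agent and $M$ integrators of each type, with speeds $\sigma=p,1,-1$, respectively. At $t_k$, member $j\in\mathbb Z_M$ of a family has position $a=j+\sigma k$. Connect the three agents that share a position. This schedule is periodic. Since $M$ is odd, every integrator of one type meets every integrator of the other type, so the schedule is jointly connected.

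Apply Lemma 3 to each family with $\zeta=e^{\mathrm i\sigma\theta}$. Give the agent at position $a$ the state $\hat x(\epsilon e^{\mathrm i\theta a}v)$ of its family and the target $\hat z(\epsilon e^{\mathrm i\theta a}v)$. The three targets at each position coincide, and the three marginal costs sum to zero by (22) and (26). For every small $\epsilon>0$, this is therefore a periodic closed-loop trajectory within $O(\epsilon)$ of $z^\circ$. Within each family, the deviations from $z^\circ$ have mean zero and do not all vanish. Hence the agents disagree at every $t_k$. ∎

## Appendix VI: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (1) If $PF$ is symmetric, then $F$ is self-adjoint in the $P$-inner product, with eigenvalues in $(-1,1)$. Thus $S=P(I-F)^{-1}$ satisfies (9) with $W=P(I+F)>0$. If $A=I$, then $P\bar A=P-Q$ is symmetric, and hence so is $PF$. If $d=n$, passivity makes $P(I-F)^{-1}$ symmetric by Lemma 2. This is equivalent to symmetry of $PF$.

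(2) For real $v$, put $g_j=v^\top E^\top PF^jEv$. Then $|g_j|\le5^{-j}g_0$ and $v^\top\Psi(\zeta)v=(1-\zeta^{-1})\sum_{j\ge0}g_j\zeta^{-j}$. Therefore

$$v^\top\operatorname{Re}\Psi(e^{\mathrm i\omega})v=(1-\cos\omega)\sum_{j\ge0}g_j\frac{\sin((2j+1)\omega/2)}{\sin(\omega/2)}\ge(1-\cos\omega)\,g_0\Big(1-\sum_{j\ge1}\frac{2j+1}{5^j}\Big).$$

The last factor equals $1/8$. By reciprocity, (8) follows. ∎

**Proof of Proposition 2.** Choose coordinates in which $z^\circ=0$ and $P=I$, so that $\|F\|<1$. Let $\Pi$ be the orthogonal projector onto the span of $\mathcal Z$. Put $\Pi_k=\mathcal M_k\otimes\Pi$ and $\mathbf F=I\otimes F$. There is $\epsilon_0>0$ such that, while $\|\mathbf x_k\|\le\epsilon_0$, the targets (5) equal $\Pi_k\mathbf x_k$. The closed loop is then

$$\mathbf x_{k+1}=\Phi_k\mathbf x_k,\qquad\Phi_k=\Pi_k+\mathbf F(I-\Pi_k).\tag{27}$$

Consider (27) for all $k$. It leaves both $\mathbf1\otimes\mathbb R^n$ and its orthogonal complement invariant.

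On the complement, $\mathbb E\Pi_k=w\,I\otimes\Pi$ for some $0\le w<1$. The matrix $\Sigma=(I-w\,I\otimes\Pi)^{-1}>0$ commutes with every $\Pi_k$. Since $\Pi_k$ is an orthogonal projector,

$$\mathbb E[\Phi_k\Sigma\Phi_k^\top]=\mathbb E[\Pi_k]\Sigma+\mathbf F\,\mathbb E[I-\Pi_k]\Sigma\,\mathbf F^\top=\Sigma-I+\mathbf F\mathbf F^\top<\Sigma.$$

By independence, the second moment of the disagreement decays geometrically.

The average state obeys $\bar x_{k+1}=\Pi\bar x_k+F(I-\Pi)\bar x_k$. Hence $(I-\Pi)\bar x_k$ decays geometrically, and so do the increments of $\bar x_k$. Thus (27) converges almost surely to a consensus point in the span of $\mathcal Z$, and $\mathbb E\sup_k\|\mathbf x_k\|\le C_0\|\mathbf x_0\|$.

By Markov's inequality, $\sup_k\|\mathbf x_k\|\le\epsilon_0$ with probability at least $1-C_0\|\mathbf x_0\|/\epsilon_0$. On this event, (27) is the true closed loop. ∎
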